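# A Short Proof of the Convergence Rate in High-dimensional Tensor $t$-Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor responses often have heavy tails. Wang, Zhang and Mai (2023) model them by a tensor $t$-distribution, and their main theorem gives sparse $\ell_1$ and $\ell_2$ rates for a high-dimensional one-step estimator. We give a short proof for the same estimator. It needs no consistency result for the estimated weights or covariance matrices: bounds up to constant factors and a symmetry argument suffice. The proof also identifies two quantities hidden in the $O(\cdot)$ of the original statement. One is the smallest non-zero coefficient. The other is a factor that is bounded whenever the stated rates are. We show by example that the statement is false if either is ignored, and that a smaller tuning parameter removes the first. A short proof of the minimax lower bound is included.

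**Keywords:** Adaptive lasso, Heavy tails, Minimax rate, Tensor response regression.

## 1 Introduction

Many studies record an array of measurements for each subject, such as a brain image, and ask how it depends on a few covariates. Tensor response regression addresses this question (Li and Zhang 2017; Sun and Li 2017; Raskutti et al. 2019), usually through a normal likelihood or least squares. Tools for heavy-tailed tensor data include elliptical models (Llosa-Vite and Maitra 2022), spatial-sign covariance matrices (Liu et al. 2025) and robust loss functions (Song et al. 2026).

Wang, Zhang and Mai (2023), henceforth WZM, take the errors to be tensor $t$-distributed. Their high-dimensional one-step estimator (HOST) is an adaptive lasso (Zou 2006) with estimated observation weights and an estimated Kronecker covariance. Their Theorem 6 gives its rate of convergence, and their Theorem 7 gives a minimax lower bound. Their analysis establishes a uniform convergence rate for the weights and a spectral-norm rate for each mode-wise covariance estimator. The arXiv version does not contain the proofs, so our comparison rests on the account in its Section 5.4. We know of no other proof.

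This article makes three contributions.

First, we prove the rate without either convergence result. Any weight that is an even function of the error gives a centered score, whether or not it estimates anything. Replacing errors by residuals changes the score by at most a constant times the error of the initial estimator, in Euclidean norm. The lasso tolerates a change of that size. The covariance estimate enters only through its extreme eigenvalues.

Second, we determine what the rate depends on. If its implied constants may depend only on the constants in the assumptions, Theorem 6 of WZM is false, for two separate reasons. We prove it with the two corresponding qualifications and give a counterexample for each.

Finally, the same proof covers a smaller tuning parameter, for which the rate holds however small the coefficients are. This uniformity is what a comparison with the minimax lower bound requires.

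The individual tools are classical. Lemma 1 uses the basic inequality for the lasso (Bickel et al. 2009). It splits the coordinates by thresholding the initial estimator, as in van de Geer et al. (2011), and it uses a mixed $\ell_1$ and $\ell_2$ bound on the noise term, an idea that also appears in Bellec et al. (2018). Lemma 2 is an instance of the contraction principle (Ledoux and Talagrand 1991, Chapter 4). The rotation in Lemma 3 is the usual route to the Wishart law of regression residuals (Anderson 2003, Chapter 8). The lower bound uses the independent-blocks prior (Johnstone 2019, Chapter 8).

Sections 2 and 3 recall the model and the estimator. Section 4 states the results, and Section 5 is a brief discussion. Appendix A contains the whole proof of the main theorem. Appendices B and C prove the counterexamples and the lower bound.

## 2 Tensor notation and the regression model

### 2.1 Notation

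Let $p=\prod_{m=1}^M p_m$ and $p_{-m}=p/p_m$. We identify a $p_1\times\cdots\times p_M$ tensor with its vectorization $Y\in\mathbb R^p$, and write $Y_{(m)}\in\mathbb R^{p_m\times p_{-m}}$ for its mode-$m$ matricization. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise, also for matrices. The spectral norm is $\|\cdot\|_{\rm op}$.

The order $M$ and the number of predictors $q$ are fixed. The letters $c$ and $C$ denote positive constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

### 2.2 Model

In vectorized form, with the scale-mixture representation of the tensor $t$-distribution, the model is

$$
Y_i=BX_i+E_i,\qquad E_i=Z_i/\sqrt{G_i},\qquad i=1,\dots,2n. \tag{1}
$$

Here $B\in\mathbb R^{p\times q}$, $Z_i\sim N(0,\Sigma)$ with $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$, and $G_i\sim\chi^2_\nu/\nu$. All the $Z_i$ and $G_i$ are independent, and $\nu=\infty$ means $G_i=1$.

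Let $s\ge1$ be the number of non-zero entries of $B$, and let $b_{\min}$ be the smallest of their absolute values. Put

$$
\delta=\sqrt{\frac{\log p}{n}}=\sqrt{n^{-1}\sum_{m=1}^M\log p_m}.
$$

## 3 The high-dimensional one-step estimator

WZM split the sample into $I_1=\{1,\dots,n\}$ and $I_2=\{n+1,\dots,2n\}$. For a tuning parameter $\lambda>0$, write $\tau=\lambda/n$.

1. Let $\widehat B^{\rm OLS}$ be the least squares estimator from $I_1$. Set $r_j=(\widehat B^{\rm OLS}_j)^{-2}$ and $P(A)=\tau\sum_{j=1}^{pq}r_j|A_j|$. The initial estimator $\widehat B^{\rm APL}$ minimizes $L_1+P$, where
$$
L_1(A)=\frac1n\sum_{i\in I_1}\|Y_i-AX_i\|_2^2 .
$$

2. For all $i$, set $R_i=Y_i-\widehat B^{\rm APL}X_i$ and $\omega_i=p/\|R_i\|_2^2$. Let
$$
\widehat\Sigma_m=\frac1{np_{-m}}\sum_{i\in I_1}\omega_iR_{i(m)}R_{i(m)}^T,\qquad \widehat\Sigma=\widehat\Sigma_M\otimes\cdots\otimes\widehat\Sigma_1 .
$$

3. The estimator $\widehat B^{\rm HOST}$ minimizes $L_2+P$, where
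$$
L_2(A)=\frac1n\sum_{i\in I_2}\omega_i(Y_i-AX_i)^T\widehat\Sigma^{-1}(Y_i-AX_i).
$$

## 4 Theoretical properties

### 4.1 Rate of convergence

We use the five assumptions of WZM, rewritten in terms of $\delta$.

- **(A)** $\nu>4$.
- **(B)** The $X_i$ are non-random and uniformly bounded. The eigenvalues of $W_k=n^{-1}\sum_{i\in I_k}X_iX_i^T$ are bounded away from zero for $k=1,2$.
- **(C)** The eigenvalues of each $\Sigma_m$ are bounded away from zero and infinity.
- **(D)** $\delta\to0$, $\log n=o(p)$, and $\delta^2p_m/p_{-m}\to0$ for each $m$.
- **(E)** $s\delta^2=o(\sqrt{p/\log n})$.

Define
$$
\kappa=\prod_{m=1}^M\Big(1+\frac{s\delta^2}{p_{-m}}\Big).
$$

**Theorem 1.** *Under Model (1) and Assumptions A–E, there is a constant $C_0$ with the following property. Fix any $C_1>0$ and suppose that*

$$
C_0\delta^3\le\lambda/n\le C_1\,\delta\max(b_{\min},\delta)^2. \tag{2}
$$

*Then, with probability at least $1-C/p-C/n-2ne^{-p}$,*

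$$
\|\widehat B^{\rm HOST}-B\|_1\le C\kappa s\delta,\qquad \|\widehat B^{\rm HOST}-B\|_2\le C\kappa\sqrt s\,\delta .
$$

*The constant $C$ may depend on $C_1$, but not on the values of the entries of $B$.*

The factor $\kappa$ is bounded in each of the following cases.

- $s\delta^2=O(1)$. This covers every case in which either rate, $s\delta$ or $\sqrt s\,\delta$, is bounded.
- $p_m=O(p_{-m})$ for all $m$, for instance when $M\ge2$ and the dimensions are of the same order. Assumption E then gives $s\delta^2=o(\sqrt p)=o(p_{-m})$.
- $M=1$. Assumption D then gives $s\delta^2\le qp\delta^2\to0$.

It is also bounded whenever the covariance error bounds reported by WZM, of order $(s\delta^2p_m/p_{-m})^{1/2}$, are bounded.

Since $\delta\to0$, both choices of $\lambda$ below satisfy (2) for large $n$.

**Corollary 1.** *Under Model (1) and Assumptions A–E, let $\kappa=O(1)$. Suppose that either*

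*(a) $\lambda/n=C_2\delta$ for any fixed $C_2>0$, and $b_{\min}$ is bounded away from zero; or*

*(b) $\lambda/n=C_0\delta^3$.*

*Then, with probability at least $1-C/p-C/n-2ne^{-p}$,*

$$
\|\widehat B^{\rm HOST}-B\|_1=O\Big(s\sqrt{\tfrac{\log p}{n}}\Big),\qquad \|\widehat B^{\rm HOST}-B\|_2=O\Big(\sqrt{\tfrac{s\log p}{n}}\Big).
$$

Case (a) has the tuning, the rates and the probability bound of Theorem 6 of WZM. Case (b) places no condition on the size of the coefficients.

### 4.2 Effects of weak signals and unbalanced modes

The statement in WZM mentions neither $b_{\min}$ nor $\kappa$. The next result shows that neither can be dropped, whatever constant is used in the tuning parameter.

**Proposition 1.** *Let $M=2$, $q=1$, $X_i=(-1)^i$, $\Sigma_m=I$, $\nu>4$, and $\lambda/n=C_2\delta$ for any fixed $C_2>0$. Both examples below satisfy Assumptions A–E, and their conclusions hold with probability tending to one.*

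*(a) Let $p_1=p_2=n$, and let $B$ have a single non-zero entry, equal to $\sqrt\delta$. Then $\kappa\to1$ but $\widehat B^{\rm HOST}=0$. Both errors equal $\sqrt\delta$, which is not $O(\delta)$.*

*(b) Let $n$ be a fourth power, $p_1=n^{5/4}$ and $p_2=n^{1/2}$, and let all entries of $B$ equal one. Then $\kappa\asymp n^{1/4}\log n$, and*
$$
\|\widehat B^{\rm HOST}-B\|_1\asymp\kappa s\delta,\qquad \|\widehat B^{\rm HOST}-B\|_2\asymp\kappa\sqrt s\,\delta .
$$

Part (a) reflects the known non-uniformity of the adaptive lasso (Pötscher and Schneider 2009). In part (b), the shrinkage bias of the initial estimator creates a large eigenvalue in $\widehat\Sigma_1$, which amplifies the bias of the final step.

### 4.3 Minimax lower bound

**Theorem 2.** *Under Model (1) and Assumption B, let $\nu=\infty$, $\Sigma=\sigma^2I$ and $1\le s\le p$. There is a constant $c>0$, independent of $\sigma$, such that for $k=1,2$,*

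$$
\inf_{\widehat B}\ \sup_{B}\ \mathbb P\Big(\|\widehat B-B\|_k\ge c\,\sigma s^{1/k}\sqrt{\log(ep/s)/n}\Big)\ge\frac1{18},
$$

*where the supremum is over all $B$ with at most $s$ non-zero entries.*

For a large constant $\sigma$, these models lie in the parameter space of WZM and $c\sigma\ge1$. This gives their Theorem 7. Corollary 1(b) matches the lower bound up to the difference between $\log p$ and $\log(ep/s)$.

## 5 Discussion

The proof needs Assumptions D and E only to ensure that each unfolded data matrix has many more columns than rows, and that each residual has a norm comparable to that of its error. We do not recover the convergence rates for the weights and covariance matrices that WZM obtain as by-products, and we do not treat their fixed-dimension results.

Sample splitting is used once, to condition on $\widehat\Sigma$ in Lemma 3(d). The numerical work of WZM does not split the sample, and our argument does not cover that version.

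## Appendix A Proof of Theorem 1

We may take $n$ large, because the probability bound is vacuous for $n\le C$. Assumptions D and E imply

$$
p_m=o(np_{-m}),\qquad s\delta^2\log n=o(p). \tag{3}
$$

Besides the Chebyshev and Chernoff inequalities, we use one standard fact (Davidson and Szarek 2001; Vershynin 2012, Corollary 5.35 with $t=\sqrt N/4$).

**Fact.** *If a $d\times N$ matrix has independent $N(0,1)$ entries and $d\le N/16$, then its $d$ singular values lie in $[\sqrt N/2,\,3\sqrt N/2]$ with probability at least $1-2e^{-N/32}$.*

### A.1 Two elementary lemmas

Each of these lemmas is applied to both batches. The first is deterministic.

**Lemma 1.** *Let $b=\operatorname{vec}(B)$, and suppose that $\|\widehat B^{\rm OLS}-B\|_\infty\le K\delta$ for a constant $K$. Let*

$$
L(b+h)=L(b)-2\langle u+v,h\rangle+h^THh, \tag{4}
$$

*where $\|u\|_\infty\le K\delta$, $\|v\|_2\lesssim\sqrt s\,\delta$, and $H$ is symmetric with eigenvalues in $[c/\gamma,C]$ for some $\gamma\ge1$. If $12K^3\delta^3\le\tau\lesssim\delta\max(b_{\min},\delta)^2$, then the minimizer $\hat b$ of $L+P$ satisfies*
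$$
\|\hat b-b\|_1\lesssim\gamma s\delta,\qquad\|\hat b-b\|_2\lesssim\gamma\sqrt s\,\delta .
$$

*Proof.* Let $T=\{j:|\widehat B_j^{\rm OLS}|>2K\delta\}$.

- If $j\in T$, then $0<|b_j|\le\frac32|\widehat B_j^{\rm OLS}|$. Hence $|T|\le s$. Also $|\widehat B_j^{\rm OLS}|\gtrsim\max(b_{\min},\delta)$, so $\tau r_j\lesssim\delta$.
- If $j\notin T$, then $|b_j|\le3K\delta$ and $\tau r_j\ge3K\delta$.

Let $b_T$ equal $b$ on $T$ and zero elsewhere. Then $\|b-b_T\|_1\le3Ks\delta$ and $\|b-b_T\|_2\le3K\sqrt s\,\delta$, so it suffices to bound $h=\hat b-b_T$.

Expansion (4) holds at $b_T$ with $v$ replaced by $v+H(b-b_T)$, whose Euclidean norm is still $\lesssim\sqrt s\,\delta$. Comparing $L+P$ at $\hat b$ and at $b_T$ gives

$$
\frac c\gamma\|h\|_2^2\le2K\delta\|h\|_1+C\sqrt s\,\delta\|h\|_2+C\delta\|h_T\|_1-3K\delta\|h_{T^c}\|_1 .
$$

Add $K\delta\|h\|_1$ to both sides and use $\|h_T\|_1\le\sqrt s\|h\|_2$:

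$$
\frac c\gamma\|h\|_2^2+K\delta\|h\|_1\lesssim\sqrt s\,\delta\|h\|_2 .
$$

The first term gives $\|h\|_2\lesssim\gamma\sqrt s\,\delta$. The second then gives $\|h\|_1\lesssim\gamma s\delta$. ∎

**Lemma 2.** *Fix a batch $I_k$ and a non-random $p\times p$ matrix $\Omega$ with $\|\Omega\|_{\rm op}\lesssim1$. Let $f_i:\mathbb R^p\to[-a_i,a_i]$ be non-random, measurable, even functions, with $\sum_{i\in I_k}a_i^2\lesssim n$. Then, with probability at least $1-2q/p$,*

$$
\Big\|\frac1n\sum_{i\in I_k}f_i(Z_i)\,\Omega Z_iX_i^T\Big\|_\infty\lesssim\delta .
$$

*Proof.* Fix an entry, and let $\zeta_i$ be that entry of $\Omega Z_iX_i^T$. It is linear in $Z_i$, hence centered normal, and its variance is bounded. The product $f_i(Z_i)\zeta_i$ is odd in $Z_i$, so it is symmetric. Therefore

$$
\mathbb E\,e^{tf_i(Z_i)\zeta_i}=\mathbb E\cosh\{tf_i(Z_i)\zeta_i\}\le\mathbb E\cosh(ta_i\zeta_i)\le e^{Ct^2a_i^2}.
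$$

By independence and Chernoff's inequality, $|n^{-1}\sum_if_i(Z_i)\zeta_i|$ exceeds $K\delta$ with probability at most $2e^{-cK^2n\delta^2}$. This is at most $2p^{-2}$ for a large constant $K$. Sum over the $pq$ entries. ∎

### A.2 Weights, covariances and scores

Write $\Delta=\widehat B^{\rm APL}-B$ and $\eta=\|\Delta\|_2$, so that $R_i=E_i-\Delta X_i$. Define

$$
S_1=\frac1n\sum_{i\in I_1}E_iX_i^T,\qquad S_2=\frac1n\sum_{i\in I_2}\omega_iE_iX_i^T,\qquad\widehat W=\frac1n\sum_{i\in I_2}\omega_iX_iX_i^T .
$$

**Lemma 3.** *There are a constant $c_0>0$ and an event of probability at least $1-C/p-C/n-2ne^{-p}$ on which (a) holds, and on which (b)–(d) hold provided that $\eta^2\log n\le c_0p$. None of the constants depends on $\lambda$ or $B$.*

*(a) $\|S_1\|_\infty\lesssim\delta$ and $\|\widehat B^{\rm OLS}-B\|_\infty\lesssim\delta$.*

*(b) $\omega_i\asymp G_i$ for all $i$, and the eigenvalues of $\widehat W$ lie in $[c,C]$.*

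*(c) The eigenvalues of each $\widehat\Sigma_m$ lie in $[c,\,C(1+\eta^2/p_{-m})]$.*

*(d) $S_2=U+V$, where $\|U\|_\infty\lesssim\delta$, $\|\widehat\Sigma^{-1}U\|_\infty\lesssim\delta$ and $\|V\|_2\lesssim\eta$.*

*Proof.* Outside an event of probability $2ne^{-p}+C/n$, we have for all $i$ and for $k=1,2$,

$$
c_1p\le\|Z_i\|_2^2\le Cp,\quad G_i\le2\log n,\quad\frac1n\sum_{i\in I_k}(G_i+G_i^{-1})\le4,\quad\frac1n\sum_{i\in I_2}G_iX_iX_i^T\succeq cI, \tag{5}
$$

where $c_1>0$ is a constant. The first bound follows from Assumption C and the Chernoff bound $\mathbb P(\chi_p^2\notin[e^{-5}p,8p])\le e^{-p}$. The second follows from $\mathbb E e^{G_i}\le4$. The last two follow from Chebyshev's inequality and Assumption B, since $\mathbb EG_i=1$, $\mathbb EG_i^{-1}<2$, and both variances are finite for $\nu>4$.

We work on (5). The steps below discard further events of total probability at most $C/p+C/n$.

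(a) Condition on the $G_i$ and apply Lemma 2 with $f_i\equiv G_i^{-1/2}$ and $\Omega=I$. This bounds $S_1$, and $\widehat B^{\rm OLS}-B=S_1W_1^{-1}$.

(b) Put $w_i=p/\|E_i\|_2^2$ and $\varepsilon_i=\|\Delta X_i\|_2/\|E_i\|_2$. By (5), $w_i\asymp G_i$ and $\varepsilon_i^2\lesssim\eta^2(\log n)/p$. Hence $\varepsilon_i\le1/2$ if $c_0$ is small. The triangle inequality places $\omega_i/w_i$ between $(1+\varepsilon_i)^{-2}$ and $(1-\varepsilon_i)^{-2}$. So $\omega_i\asymp G_i$, and (5) gives the claim for $\widehat W$. The same bounds give $|\omega_i-w_i|\le6\varepsilon_iw_i$, so

$$
\|(\omega_i-w_i)E_i\|_2\le6w_i\|\Delta X_i\|_2\lesssim G_i\,\eta . \tag{6}
$$

(c) Let $N=np_{-m}$, and form the $p_m\times N$ matrices

$$
F=\big[\sqrt{G_1}R_{1(m)},\dots,\sqrt{G_n}R_{n(m)}\big],\qquad\mathbf Z_n=\big[Z_{1(m)},\dots,Z_{n(m)}\big].
$$

By (b), $cFF^T\preceq N\widehat\Sigma_m\preceq CFF^T$. The matrix $\mathbf Z_n$ is a standard Gaussian matrix multiplied on each side by a positive definite matrix with eigenvalues in $[c,C]$. By (3) and the Fact, its singular values are $\asymp\sqrt N$ with probability at least $1-2e^{-cn}$. The same holds for the matrix $\mathbf Z_{n-q}$ formed from $n-q$ blocks.

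For the upper bound, note that $\|F-\mathbf Z_n\|_2^2=\sum_{i\in I_1}G_i\|\Delta X_i\|_2^2\lesssim n\eta^2$. Hence
$$
\|F\|_{\rm op}^2\lesssim N+n\eta^2=N(1+\eta^2/p_{-m}).
$$

For the lower bound, choose an $n\times(n-q)$ matrix $Q$ with orthonormal columns such that $\sum_{i\in I_1}Q_{il}\sqrt{G_i}X_i=0$ for each $l$. We can take $Q$ to depend only on the $G_i$. The $l$-th block of $F'=F(Q\otimes I_{p_{-m}})$ is

$$
\sum_{i\in I_1}Q_{il}\big(Z_i-\sqrt{G_i}\,\Delta X_i\big)_{(m)}=\sum_{i\in I_1}Q_{il}Z_{i(m)} .
$$

Thus $\Delta$ cancels, and given the $G_i$, the matrix $F'$ has the law of $\mathbf Z_{n-q}$. Since $QQ^T\preceq I$, we get $FF^T\succeq F'F'^T\succeq cNI$.

(d) Let $U=n^{-1}\sum_{i\in I_2}w_iE_iX_i^T$ and $V=S_2-U$. By (5) and (6), $\|V\|_2\lesssim\eta$. On (5) we have $w_iE_i=f_i(Z_i)Z_i$ for the even function

$$
f_i(z)=\frac{p\sqrt{G_i}}{\max(\|z\|_2^2,\,c_1p)}\le\frac{\sqrt{G_i}}{c_1}.
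$$

Condition on the first batch and on all the $G_i$. This fixes $\widehat\Sigma$ and the $f_i$, and leaves the law of $(Z_i)_{i\in I_2}$ unchanged. It also determines whether $\widehat\Sigma\succeq cI$ and $\sum_{i\in I_2}G_i\le4n$, as (c) and (5) assert. When these two bounds hold, apply Lemma 2 with $\Omega=I$ and with $\Omega=\widehat\Sigma^{-1}$. ∎

### A.3 Completion of the proof

Work on the event of Lemma 3. Let $K$ be the largest constant in its sup-norm bounds, and set $C_0=12K^3$.

The loss $L_1$ has the form (4) with
$$
u=\operatorname{vec}(S_1),\qquad v=0,\qquad H=W_1\otimes I_p .
$$
Lemma 1 with $\gamma=1$ gives $\eta\lesssim\sqrt s\,\delta$. By (3), $\eta^2\log n\le c_0p$ for large $n$, so parts (b)–(d) of Lemma 3 apply.

The loss $L_2$ has the form (4) with
$$
u=\operatorname{vec}(\widehat\Sigma^{-1}U),\qquad v=\operatorname{vec}(\widehat\Sigma^{-1}V),\qquad H=\widehat W\otimes\widehat\Sigma^{-1}.
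$$
By (b)–(d), $\|u\|_\infty\le K\delta$, $\|v\|_2\lesssim\sqrt s\,\delta$, and the eigenvalues of $H$ lie in $[c/\kappa,C]$. Lemma 1 with $\gamma=\kappa$ proves the theorem. ∎

## Appendix B Proof of Proposition 1

Assumptions A–E follow by substituting the dimensions. We work on the event of Lemma 3, which is contained in (5), and take $n$ large.

(a) Every entry of $\widehat B^{\rm OLS}$ is at most $2\sqrt\delta$ in absolute value, so $\tau r_j\ge C_2/4$ for all $j$. Hence zero minimizes $L_k+P$ whenever $\|\nabla L_k(0)\|_\infty\le C_2/4$.

Since $\nabla L_1(0)=-2\widehat B^{\rm OLS}$, we get $\widehat B^{\rm APL}=0$ and $\eta=\sqrt\delta$. By Lemma 3(b)–(d), $L_2$ is strictly convex and

$$
\|\nabla L_2(0)\|_\infty=2\|\widehat\Sigma^{-1}(U+V+B\widehat W)\|_\infty\lesssim\sqrt\delta\to0 .
$$

Therefore $\widehat B^{\rm HOST}=0$.

(b) Here $s=p$, $\kappa\asymp p_1\delta^2\to\infty$ and $\kappa\delta\to0$. Theorem 1 gives the upper bounds, and its proof shows that $\eta\lesssim\sqrt p\,\delta$ and that Lemma 3(b)–(d) apply.

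View vectors in $\mathbb R^p$ as $p_1\times p_2$ matrices, so that $B$ is the matrix of ones. Let $h=\widehat B^{\rm HOST}-B$. Since $\|h\|_2=o(\sqrt p)$, all but $o(p)$ entries of $\widehat B^{\rm HOST}$ are positive.

The scalar $\widehat W$ is bounded, and the optimality condition for HOST reads

$$
\tau\,\widehat\Sigma_1D\widehat\Sigma_2=2S_2-2\widehat Wh .
$$

Here $|D_j|\le r_j$ for all $j$, and $D_j=r_j$ wherever $\widehat B_j^{\rm HOST}>0$. Because $\|r-B\|_\infty\to0$, we have $\|D\|_\infty\le2$ and $\|D-B\|_2=o(\sqrt p)$.

Take the inner product of the optimality condition with $D$. Using $\widehat\Sigma_2\succeq cI$ and $\|S_2\|_1\le p\|U\|_\infty+\sqrt p\|V\|_2\lesssim p\delta$, we obtain

$$
\delta\operatorname{tr}(D^T\widehat\Sigma_1D)\lesssim p\delta+\|h\|_1 . \tag{7}
$$

Since $X_i^2=1$, the initial estimator soft-thresholds $\widehat B^{\rm OLS}$ at the levels $\tau r_j/2\to0$. Hence

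$$
\bar R:=\frac1n\sum_{i\in I_1}X_iR_i=\widehat B^{\rm OLS}-\widehat B^{\rm APL}=\frac{\tau r}{2}.
$$

Now $\|B^TB\|_2=p$ and $\|r^TD-B^TB\|_2=o(p)$, so $\|\bar R^TD\|_2\asymp\delta p$. Also $n^{-1}\sum_{i\in I_1}\omega_i^{-1}\lesssim1$, by (5) and Lemma 3(b). The Cauchy–Schwarz inequality then gives

$$
\operatorname{tr}(D^T\widehat\Sigma_1D)=\frac1{np_2}\sum_{i\in I_1}\omega_i\|R_i^TD\|_2^2\gtrsim\frac{\|\bar R^TD\|_2^2}{p_2}\asymp\kappa p .
$$

As $\kappa\to\infty$, (7) yields $\|h\|_1\gtrsim\kappa p\delta$. Finally, $\|h\|_2\ge\|h\|_1/\sqrt p$. ∎

## Appendix C Proof of Theorem 2

Let $d=\lfloor p/s\rfloor$ and $N=2d$. Put $t^2=\sum_{i=1}^{2n}X_{i1}^2\asymp n$ and $a=\sigma\sqrt{(\log N)/(2t^2)}$.

Choose $s$ disjoint blocks of $d$ entries in the first column of $B$. Independently in each block, draw uniformly one of the $N$ patterns that have a single non-zero entry, equal to $\pm a$. Set all other entries of $B$ to zero.

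Only the responses indexed by a block carry information on its pattern. Let $\ell_1,\dots,\ell_N$ be the likelihood ratios of the patterns against the zero pattern. Under the zero pattern, $\mathbb E_0\ell_j^2=e^{a^2t^2/\sigma^2}=\sqrt N$. Any guess of the pattern is therefore correct with probability at most

$$
\frac1N\mathbb E_0\max_j\ell_j\le\frac1N\Big(\sum_{j=1}^N\mathbb E_0\ell_j^2\Big)^{1/2}=N^{-1/4}<0.85 .
$$

Given an estimator $\widehat B$, guess in each block a pattern nearest to it in sup norm. Apply Markov's inequality to the number of correct guesses. With probability at least $1-0.85/0.9=1/18$, more than $s/10$ guesses are wrong.

Distinct patterns are at least $a$ apart in sup norm, so each wrongly guessed block contains an error of size at least $a/2$. On this event, $\|\widehat B-B\|_k\ge(a/2)(s/10)^{1/k}$ for $k=1,2$.

Since $N\ge\max(2,p/s)$, we have $\log N\ge\frac13\log(ep/s)$. The supremum over $B$ is at least the average over the prior, which proves the theorem. ∎
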